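\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\MISE}{\mathop{\rm MISE}\nolimits}

\begin{document}

\begin{center}
{\LARGE \bf A Short Proof of the Asymptotic Superiority\\[0.2cm]
of the Sinc Estimator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Glad, Hjort and Ushakov showed that if the characteristic function of a density
is $o(t^{-5/2})$, then the optimal mean integrated squared error of the sinc
estimator is of smaller order than that of any kernel estimator whose kernel is
a probability density. We prove this in a few lines from Plancherel's identity
and the inequality $|\sin ky|\le k|\sin y|$. The proof does not expand or
rescale the kernel, and it does not distinguish between small and large
bandwidths. It also gives more: the competing kernel may be chosen anew, with
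knowledge of the density, for each sample size.
\end{abstract}

\noindent
{\em Key words}: Kernel estimation, Sinc kernel, Mean integrated squared error,
Characteristic function, Lower bounds, Saturation
\vskip 0.8cm

\noindent {\bf Contents}
\vskip 0.3cm

\noindent 1. Introduction

\noindent 2. The MISE of the two estimators

\noindent 3. Superiority of the sinc estimator to all conventional estimators

\noindent 4. Extension to derivatives
\vskip 0.8cm

\noindent {\bf 1. Introduction}
\vskip 0.5cm

Consider an independent sample $X_1,\dots,X_n$ from a density $f(x)$ with
characteristic function $\varphi(t)$. A square integrable kernel $K(x)$ and a
bandwidth $h>0$ define the estimator
$${1\over n}\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-1}K(x/h).\eqno(1.1)$$
Its accuracy is measured by the mean integrated squared error (MISE), that is,
by its expected squared $L_2$ distance from $f$. Following Glad, Hjort and
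Ushakov (2007), we call $K$ conventional if it is a probability density, and we
then write $\hat f_n(x;h)$ for (1.1). For the sinc kernel
$K(x)=\sin x/(\pi x)$ we write $f_n(x;h)$.

The fast convergence of the sinc estimator for smooth densities goes back to
Davis (1975, 1977). Glad, Hjort and Ushakov (2007, Theorem 4.1) showed that it
outperforms conventional estimators under very little smoothness: if
$$|\varphi(t)|=o(t^{-5/2})\quad{\rm as}\quad t\to\infty,\eqno(1.2)$$
then, for every conventional kernel,
$$\inf_{h>0}\MISE(f_n(x;h))=o\Big(\inf_{h>0}\MISE(\hat f_n(x;h))\Big)
\quad{\rm as}\quad n\to\infty.\eqno(1.3)$$
Their proof takes a local quadratic bound for the characteristic function of
$K$, rescales $K$, and compares the two integrated squared biases by
l'H\^opital's rule. It then passes from asymptotic expressions for the MISE to
the infima over $h$. This last step is only indicated there, and it needs more
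than a comparison of biases. For instance, $he^{-1/h}=o(e^{-1/h})$ as $h\to0$,
but after adding $1/(nh)$ both functions have infimum asymptotic to
$(\ln n)/n$.

Another route to (1.3) can be put together from known pieces. The left hand side
is $o(n^{-4/5})$ by a routine estimate, of the kind found in Davis (1977) and
Hjort and Ushakov (1999). It then remains to show that conventional estimators
cannot improve on $n^{-4/5}$. For smooth densities this is classical
(Rosenblatt, 1956), but the classical expansion involves $\int(f'')^2$ and the
variance of $K$, and here both may be infinite. The usual remedy is to bound the
integrated squared bias below by $c\min(h^4,1)$. This takes one argument for
small $h$ and another for the remaining $h$, after which one has to bound the
variance and minimise over $h$. A Fourier lower bound for the bias at all
bandwidths appears in Stone (1984). Chac\'on, Montanero and Nogales (2007)
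obtain a lower bound for the MISE by first using the convergence of the optimal
bandwidth to zero. For the $L_1$ error, lower bounds valid for all densities
are given by Devroye and Penrod (1984) and, with kernels depending on $n$, by
Devroye (1988).

We keep the first half of this route and replace the whole second half by one
chain of inequalities, in which the bandwidth plays no part. The idea is to
match the bias at frequency $t$ with the variance at frequency $kt$, where $k$
is about $n^{1/5}$. The two are linked by the well-known inequality (3.2) below;
see Heathcote and Pitman (1972). In approximation theory the same inequality
yields Korovkin's theorem that positive trigonometric convolution operators of
degree $k$ cannot approximate faster than $k^{-2}$ (Korovkin, 1960; DeVore,
1972). Our argument is a statistical version of that one, with the variance in
the role of the restriction on the degree. Neither the inequality nor the rate
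$n^{-4/5}$ is new. What we contribute is this derivation of the lower bound,
and the resulting uniformity of (1.3) in the kernel.

In Section 2 we derive the Fourier formula for the MISE. Section 3 contains the
proof of (1.3), and Section 4 applies the same argument to derivatives.
\vskip 0.8cm

\noindent {\bf 2. The MISE of the two estimators}
\vskip 0.5cm

The following formula is due to Watson and Leadbetter (1963). We include its
proof for completeness. Integrals without limits are over the real line.

\medskip
{\bf Lemma 2.1.} {\it Let $f$ and $K$ be square integrable, and let $\psi_h$ be
the Fourier transform of $K_h$. Then the estimator (1.1) satisfies}
$$2\pi\MISE=\int|\varphi(t)|^2|1-\psi_h(t)|^2dt
+{1\over n}\int(1-|\varphi(t)|^2)|\psi_h(t)|^2dt.\eqno(2.1)$$

{\bf Proof.} The Fourier transform of (1.1) is
$\psi_h(t)\,n^{-1}\sum_je^{itX_j}$. It has mean $\psi_h(t)\varphi(t)$ and
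variance $|\psi_h(t)|^2(1-|\varphi(t)|^2)/n$. Its mean squared distance from
$\varphi(t)$ is therefore the sum of the two terms integrated in (2.1).
Integrate over $t$ and apply Plancherel's identity. $\square$

\medskip
For the sinc kernel $\psi_h$ is the indicator of $[-1/h,1/h]$, and we get

\medskip
{\bf Corollary.}
$$\pi\MISE(f_n(x;h))\le\int_{1/h}^\infty|\varphi(t)|^2dt+{1\over nh}.
\eqno(2.2)$$
\vskip 0.8cm

\noindent {\bf 3. Superiority of the sinc estimator to all conventional
estimators}
\vskip 0.5cm

Throughout this section $k=\lceil n^{1/5}\rceil$, so that $k/n\ge k^{-4}$ and
$k^5/n\to1$. Conventional kernels need not be symmetric or have any moments.

\medskip
{\bf Lemma 3.1.} {\it Let $f$ be square integrable. There are $a>0$ and $n_0$,
depending only on $f$, such that for all $n\ge n_0$, all conventional kernels
and all $h>0$,}
$$\MISE(\hat f_n(x;h))\ge{a\over8\pi k^4}.\eqno(3.1)$$

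{\bf Proof.} Put $u(t)={\rm Re}\,\psi_h(t)$. Then
$1-u(t)=2\int\sin^2(tx/2)K_h(x)dx$. Since $K_h\ge0$ and
$|\sin ky|\le k|\sin y|$ for the positive integer $k$,
$$0\le1-u(kt)\le k^2(1-u(t)).\eqno(3.2)$$

As $\varphi$ is continuous and $\varphi(0)=1$, we can fix $a>0$ with
$|\varphi|^2\ge1/2$ on $[a,2a]$. As $\varphi(t)\to0$ at infinity, there is an
$n_0$ such that $|\varphi|^2\le1/2$ on $[ka,2ka]$ for $n\ge n_0$. Restrict the
first integral in (2.1) to $[a,2a]$ and the second to $[ka,2ka]$. Using
$|1-\psi_h|\ge1-u$ and $|\psi_h|\ge|u|$, and then (3.2) and $k/n\ge k^{-4}$, we
obtain
\begin{align*}
2\pi\MISE(\hat f_n(x;h))
&\ge{1\over2}\int_a^{2a}\Big[(1-u(t))^2+{k\over n}\,u(kt)^2\Big]dt\\
&\ge{1\over2k^4}\int_a^{2a}\Big[(1-u(kt))^2+u(kt)^2\Big]dt
\ \ge\ {a\over4k^4},
\end{align*}
because $(1-v)^2+v^2\ge1/2$ for every real $v$. $\square$

\medskip
{\bf Theorem 3.1.} {\it Let $|\varphi(t)|=o(t^{-5/2})$ as $t\to\infty$. Then
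$$\inf_{h>0}\MISE(f_n(x;h))=
o\Big(\inf_K\inf_{h>0}\MISE(\hat f_n(x;h))\Big)
\quad{\rm as}\quad n\to\infty,\eqno(3.3)$$
where $K$ runs over all conventional kernels. In particular, (1.3) holds for
each of them.}

\medskip
{\bf Proof.} The hypothesis gives
$$\int_T^\infty|\varphi(t)|^2dt=o(T^{-4})\quad{\rm as}\quad T\to\infty.
\eqno(3.4)$$
In particular $\varphi$, and hence $f$, is square integrable. Fix
$\varepsilon>0$ and take $h=1/(\varepsilon k)$ in (2.2). Then
$$\pi k^4\inf_{h>0}\MISE(f_n(x;h))\le
k^4\int_{\varepsilon k}^\infty|\varphi(t)|^2dt+{\varepsilon k^5\over n}
\longrightarrow\varepsilon.$$
Since $\varepsilon$ is arbitrary, the left hand side of (3.3) is $o(k^{-4})$.
Together with (3.1) this proves (3.3). $\square$

\medskip
{\bf Remark.} The proof uses (1.2) only through (3.4), so the theorem holds
under this weaker condition. Condition (3.4) is also satisfied whenever $f$ has
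a square integrable weak second derivative, since then
$\int t^4|\varphi(t)|^2dt<\infty$. Such a derivative is not required, however.
The function
$$\varphi(t)=(1+|t|)^{-5/2}\,(\ln(e+|t|))^{-1/2}$$
is integrable and is convex on $[0,\infty)$, so it is the characteristic
function of a density by P\'olya's criterion. It satisfies (1.2), while
$\int t^4|\varphi(t)|^2dt=\infty$.
\vskip 0.8cm

\noindent {\bf 4. Extension to derivatives}
\vskip 0.5cm

Glad, Hjort and Ushakov (2007, Section 9) also consider estimating $f^{(r)}$ by
the $r$-th derivative of (1.1). The argument of Section 3 applies to this
problem as well. Derivatives are understood in the weak sense.

\medskip
{\bf Theorem 4.1.} {\it Let $r\ge1$ be an integer, and let
$|\varphi(t)|=o(t^{-r-5/2})$ as $t\to\infty$. Then
$$\inf_{h>0}\MISE(f_n^{(r)}(x;h))=
o\Big(\inf_K\inf_{h>0}\MISE(\hat f_n^{(r)}(x;h))\Big)
\quad{\rm as}\quad n\to\infty,$$
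where $K$ runs over the conventional kernels with square integrable $K^{(r)}$.}

\medskip
{\bf Proof.} The hypothesis gives
$\int_T^\infty t^{2r}|\varphi(t)|^2dt=o(T^{-4})$, so $f^{(r)}$ is square
integrable. Differentiating $r$ times multiplies Fourier transforms by
$(-it)^r$, and therefore inserts the factor $t^{2r}$ in both integrals in (2.1).
Now put $k=\lceil n^{1/(2r+5)}\rceil$, so that $k^{2r+1}/n\ge k^{-4}$. With $a$
and $u$ as in the proof of Lemma 3.1, we have, for all $n$ beyond a threshold
depending only on $f$ and $r$,
$$2\pi\MISE(\hat f_n^{(r)}(x;h))\ge{1\over2}\int_a^{2a}t^{2r}
\Big[(1-u(t))^2+{k^{2r+1}\over n}\,u(kt)^2\Big]dt\ge{a^{2r+1}\over4k^4}.$$
For the sinc estimator, the choice $h=1/(\varepsilon k)$ gives
$$\pi k^4\inf_{h>0}\MISE(f_n^{(r)}(x;h))\le
k^4\int_{\varepsilon k}^\infty t^{2r}|\varphi(t)|^2dt
+{\varepsilon^{2r+1}k^{2r+5}\over n}\longrightarrow\varepsilon^{2r+1}.$$
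Since $\varepsilon>0$ is arbitrary, the theorem follows. $\square$
\vskip 1cm

\noindent {\bf References}
\vskip 0.5cm

Chac\'on, J.E., Montanero, J. and Nogales, A.G. (2007). A note on kernel density
estimation at a parametric rate. {\it J. Nonparametr. Stat.}, {\bf 19}, 13--21.
arXiv:1111.4542.

Davis, K.B. (1975). Mean square error properties of density estimates.
{\it Ann. Statist.}, {\bf 3}, 1025--1030.

Davis, K.B. (1977). Mean integrated square error properties of density
estimates. {\it Ann. Statist.}, {\bf 5}, 530--535.

DeVore, R.A. (1972). {\it The Approximation of Continuous Functions by Positive
Linear Operators.} Lecture Notes in Mathematics 293. Springer, Berlin.

Devroye, L. (1988). Asymptotic performance bounds for the kernel estimate.
{\it Ann. Statist.}, {\bf 16}, 1162--1179.

Devroye, L. and Penrod, C.S. (1984). Distribution-free lower bounds in density
estimation. {\it Ann. Statist.}, {\bf 12}, 1250--1262.

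Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2007). Density estimation using the
sinc kernel. Preprint Statistics No.~2/2007, Norwegian University of Science and
Technology. arXiv:2605.07967.

Heathcote, C.R. and Pitman, J.W. (1972). An inequality for characteristic
functions. {\it Bull. Austral. Math. Soc.}, {\bf 6}, 1--9.

Hjort, N.L. and Ushakov, N.G. (1999). Upper bounds for the I-MSE and max-MSE of
kernel density estimators. Statistical Research Report, University of Oslo.
arXiv:2602.20815.

Korovkin, P.P. (1960). {\it Linear Operators and Approximation Theory.}
Hindustan Publishing Corporation, Delhi.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density
function. {\it Ann. Math. Statist.}, {\bf 27}, 832--837.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel
density estimates. {\it Ann. Statist.}, {\bf 12}, 1285--1297.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability
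density, I. {\it Ann. Math. Statist.}, {\bf 34}, 480--491.

\end{document}
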